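\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}

\title[Exact Berry-Esseen rates by multiscale censoring]{Exact Berry-Esseen rates for Studentized nonlinear statistics by multiscale censoring, with an application to U-statistics of all degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berry-Esseen bounds for nonlinear statistics usually add the size of a remainder to its leave-one-out sensitivity. By censoring the remainder at an adapted level, we show that the sensitivity can be replaced by the geometric mean of the two, with or without Studentization, and that this is optimal. A multiscale version identifies, up to absolute constants, the largest normal approximation error compatible with given dyadic sums of Hoeffding variances. For standardized and jackknife-Studentized U-statistics we obtain the exact worst-case rate at every degree $m<n$, in which $n/(n-m)$ enters with the respective exponents $1/4$ and $3/4$. We also obtain a series test that decides which conditions of van Zwet's type guarantee the rate $1/\sqrt n$.
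\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We ask how far from normal a nonlinear statistic can be when only second moments of its remainder terms are known. Let $X_1,\dots,X_n$ be independent observations, let $\xi_i$ be a function of $X_i$ alone, and suppose that
\begin{equation}\label{assumptions}
\bE[\xi_i]=0\ \text{ for all } i,\qquad \sum_{i=1}^n\bE[\xi_i^2]=1 .
\end{equation}
With $W\equiv\sum_{i=1}^n\xi_i$, the statistics of interest are
\begin{equation}\label{TSN}
T_{SN}\equiv\frac{W+D_1}{(1+D_2)^{1/2}},
\end{equation}
where the remainders $D_1$ and $D_2\ge-1$ are functions of the data. A ratio with a zero denominator is read as $0$, $+\infty$ or $-\infty$ according to the sign of its numerator. Put
\[
d_K(T)\equiv\sup_{x\in\bR}|P(T\le x)-\Phi(x)|,\qquad \beta\equiv\sum_{i=1}^n\bE[\xi_i^2(1\wedge|\xi_i|)],
\]
and, with $\bE_i$ denoting integration over $X_i$ only, define the \emph{sensitivity} of a remainder $Y$ as
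\[
\Gamma(Y)\equiv\sum_{i=1}^n\|\xi_i\|_2\,\|Y-\bE_iY\|_2 .
\]
Any other leave-one-out version of $Y$ in place of $\bE_iY$ can only make this sum larger.

In its $L^2$ form, the Berry-Esseen (B-E) bound of \citet[Theorem 2.1]{CS07} reads
\begin{equation}\label{CS}
d_K(W+D_1)\le C\{\beta+\|D_1\|_2+\Gamma(D_1)\};
\end{equation}
related bounds go back to \citet{vZ84} and \citet{Fr89}. Repairing an argument of \citet{SZZ16}, \citet[Theorem 2.3]{LSZ} proved a bound of the same additive shape for $T_{SN}$. The sensitivity cannot simply be dropped: from $\|D_1\|_2$ alone one gets the term $\|D_1\|_2^{2/3}$, and no higher power \citep[Example 1]{BJZ09}. It appears not to have been asked how the error really depends on size and sensitivity together. For a U-statistic with a fixed kernel the two are comparable and the question does not arise. It is, however, what decides how the error depends on the \emph{degree} of the kernel, the dependence that \citet{LSZ} set out to exhibit.

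Our first contribution is to answer this question: $\Gamma(Y)$ can be replaced by $\sqrt{\|Y\|_2\Gamma(Y)}$, in the numerator and the denominator alike, and this is sharp. The proof develops a point stressed by \citet{LSZ}, namely that censoring, unlike truncation, does not increase leave-one-out differences. They censor each remainder at the fixed level $1/2$. We split it into pieces, censor each piece at its own much lower level, and apply a randomized concentration inequality only to the excess. As the levels grow with $|x|$, no exponential weights are needed.

Our second contribution is an explicit functional of the Hoeffding variances that bounds the error from above and is attained by examples, for both standardized and jackknife-Studentized U-statistics. It gives the exact worst-case rate for every pair $m<n$ of degree and sample size (Theorem~\ref{thm:degree}). It also shows that, in a weighted variance condition for the rate $1/\sqrt n$, Studentization costs exactly one extra power of the Hoeffding order (Theorem~\ref{thm:test}). The theory is an $L^2$ theory. It does not contain the $L^1$ forms of the bounds cited above, or results for kernels with infinite variance.

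{\bf\emph{Notation}}. $\Phi$ and $\phi$ are the standard normal distribution function and density, $I(\cdot)$ is an indicator, and $y_+=y\vee0$. For a vector, $|\cdot|$ is the Euclidean norm, and $\|Y\|_p=(\bE|Y|^p)^{1/p}$. The letters $C$ and $c$ stand for positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. To \emph{censor} $y$ to an interval is to replace it by the nearest point of that interval. We write $\xi_{b,i}$ for $\xi_i$ censored to $[-1,1]$, and set $W_b=\sum_i\xi_{b,i}$, $V_n=(\sum_i\xi_i^2)^{1/2}$ and $V_b=(\sum_i\xi_{b,i}^2)^{1/2}$.

\section{General Berry-Esseen bounds for Studentized nonlinear statistics}\label{sec:general}

Assume \eqref{assumptions} throughout. To treat Studentized and standardized statistics together, let $V$ be either $V_n$ or the constant $1$. Define the event
\[
\cE\equiv\Big\{\max_i|\xi_i|\le1,\ \tfrac12\le V_n\le2\Big\}.
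\]

\begin{theorem}[B-E bound for a remainder in several pieces]\label{thm:main}
Let $T=S/s$, where $S$ and $s\ge0$ are functions of the data. Suppose that $Y_0,\dots,Y_J$ are non-negative, square-integrable functions of the data with
\begin{equation}\label{domination}
|S-W|+|s-V|\le Y_0+Y_1+\dots+Y_J\quad\text{on }\cE .
\end{equation}
Let $\cI\subset\{1,\dots,n\}$ satisfy $\sum_{i\in\cI}\bE[\xi_i^2]\ge1/2$, and put
\[
a_j\equiv\|Y_j\|_2,\qquad\gamma_j\equiv\Big(\sum_{i\in\cI}\|Y_j-\bE_iY_j\|_2^2\Big)^{1/2}.
\]
Then, for an absolute constant $C$,
\[
d_K(T)\le C\Big\{\beta+a_0^{2/3}+\sum_{j=1}^J\big(a_j+\sqrt{a_j\gamma_j}\big)\Big\}.
\]
\end{theorem}

The proof (Appendix~\ref{app:main}) writes $Y_j$ as its version censored at a level $\epsilon$ plus the excess $(Y_j-\epsilon)_+$. The censored part costs about $\epsilon$. For the excess we use
\begin{equation}\label{excess}
|(y-\epsilon)_+-(y'-\epsilon)_+|\le|y-y'|\,\{I(y>\epsilon)+I(y'>\epsilon)\},
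\end{equation}
which confines its leave-one-out differences to rare events, so that it costs about $\gamma_ja_j/\epsilon$. The two costs balance at $\epsilon=\sqrt{a_j\gamma_j}$. Cutting a function at a well-chosen level in this way is a familiar device for Sobolev inequalities; see \citet{BCLS95}.

We now specialize to the standard form of the denominator remainder in \citet{LSZ},
\begin{equation}\label{D2form}
D_2=\max(-1,\ \Pi_1+\Pi_2),\qquad\Pi_1\equiv\sum_{i=1}^n(\xi_{b,i}^2-\bE[\xi_{b,i}^2]),
\end{equation}
where $\Pi_2$ is any function of the data. The next two theorems are proved in Appendix~\ref{app:cor}.

\begin{theorem}[Geometric mean bound]\label{thm:geo}
If $D_2$ has the form \eqref{D2form}, and $D_1$ and $\Pi_2$ are square-integrable, then
\[
d_K(T_{SN})\le C\Big\{\beta+\|D_1\|_2+\sqrt{\|D_1\|_2\,\Gamma(D_1)}+\|\Pi_2\|_2+\sqrt{\|\Pi_2\|_2\,\Gamma(\Pi_2)}\Big\}.
\]
The same bound without the terms in $\Pi_2$ holds for $d_K(W+D_1)$.
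\end{theorem}

This implies both \eqref{CS} and \citet[Theorem 2.3]{LSZ}. Its analytic counterpart is the inequality $\sup f^2\le\|f\|_{L^2(\bR)}\|f'\|_{L^2(\bR)}$. A pointwise bound is the relevant one because only the values of a remainder near the set $\{W=x\}$ have much effect on the distribution function at $x$.

More is gained by treating the Hoeffding orders separately. A square-integrable function $R$ of the data, with values in a Euclidean space, has the orthogonal decomposition $R=\sum_{k=0}^nR^{(k)}$, where
\[
R^{(k)}=\sum_{|A|=k}\ \prod_{i\in A}(\mathrm{Id}-\bE_i)\prod_{i\notin A}\bE_i\,R .
\]
Group the orders into the blocks $B_1=\{0,1,2\}$ and $B_j=\{2^{j-1}+1,\dots,2^j\}$ for $j\ge2$. For a finitely supported non-negative sequence $u=(u_k)$, write $u(B_j)=\sum_{k\in B_j}u_k$ and
\begin{equation}\label{Lambda}
\Lambda(u)\equiv\min_{J\ge0}\Big\{\sum_{1\le j\le J}2^{j/4}u(B_j)^{1/2}+\Big(\sum_{j>J}u(B_j)\Big)^{1/3}\Big\}.
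\end{equation}
We write $\Lambda(R)$ for $\Lambda(u)$ with $u_k=\|R^{(k)}\|_2^2$. If the order $k$ is viewed as a squared frequency, the first sum in \eqref{Lambda} mimics the norm of the Besov space $B^{1/2}_{2,1}$ from the theory of traces.

\begin{theorem}[B-E bound from the Hoeffding variances]\label{thm:spec}
Let $T=S/s$ be as in Theorem~\ref{thm:main}. If $|S-W|+|s-V|\le\sum_l|R_l|$ on $\cE$ for finitely many square-integrable, possibly vector-valued, functions $R_l$ of the data, then
\[
d_K(T)\le C\Big\{\beta+\sum_l\Lambda(R_l)\Big\}.
\]
In particular, $d_K(W+D_1)\le C\{\beta+\Lambda(D_1)\}$, and $d_K(T_{SN})\le C\{\beta+\Lambda(D_1)+\Lambda(\Pi_2)\}$ under \eqref{D2form}.
\end{theorem}

For instance, if $D_1$ has no component of order above $k\ge1$, then
\begin{equation}\label{quarter}
d_K(W+D_1)\le C\{\beta+k^{1/4}\|D_1\|_2\}.
\end{equation}
\citet[Theorem 2]{BJZ09} have such a bound for symmetric statistics, with an unspecified dependence on $k$, and \eqref{CS} gives the factor $k^{1/2}$. We show below that $k^{1/4}$ is the correct order.

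\section{Exact Berry-Esseen rates for U-statistics}\label{sec:ustat}

Let $X_1,\dots,X_n$ now be identically distributed, and let
\[
U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m})
\]
for a symmetric kernel $h$ of degree $m<n$. With $g(x)=\bE[h(x,X_2,\dots,X_m)]$, we always assume that
\[
\bE[h]=0,\qquad\bE[h^2]<\infty,\qquad\bE[g^2]=1 .
\]
Put $\bar h(x_1,\dots,x_m)=h(x_1,\dots,x_m)-\sum_ig(x_i)$, so that $\|\bar h\|_2^2=\bE[h^2]-m$. Let $q_i$ be the average of the kernel over the $m$-subsets of the sample that contain $X_i$. The standardized statistic, the jackknife variance estimator \citep{Ar69} and the Studentized statistic are
\[
S_n\equiv\frac{\sqrt n\,U_n}{m},\qquad s_n^2\equiv\frac{n-1}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2,\qquad T_n\equiv\frac{S_n}{s_n}.
\]
Large degrees occur whenever a statistic is averaged over subsamples. For $m=n-1$, the kernel is an arbitrary symmetric statistic and $U_n$ is the mean of its leave-one-out values.

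Take $\xi_i=g(X_i)/\sqrt n$, so that $\beta\le\bE[|g|^3]/\sqrt n$. Let $S_n=H_1+\dots+H_m$ be the Hoeffding decomposition, in which $H_1=W$. For $2\le k\le m$ define
\[
v_k\equiv\bE[H_k^2],\qquad b_k\equiv\frac{k(n-1)}{n-k}\,v_k,
\]
and set $v_k=b_k=0$ for all other $k$. As in \citet{ES81}, $b_k$ is the contribution of order $k$ to the bias of the jackknife: $\bE[s_n^2]=1+\sum_kb_k$.

\begin{theorem}[Matching upper and lower bounds]\label{thm:two}\leavevmode
\begin{enumerate}
\item For every kernel of degree $m<n$,
\[
d_K(S_n)\le C\{\beta+\Lambda(v)\},\qquad d_K(T_n)\le C\{\beta+\Lambda(b)\}.
\]
\item Let $u$ be a non-negative sequence with $u(B_j)=0$ whenever $2^j>m\wedge(n/4)$, and let the $X_i$ be uniform on $\{-1,1\}$. There is a kernel of degree $m$ with $g(x)=x$ such that
\[
v(B_j)\le u(B_j)\ \text{ for all }j,\qquad d_K(S_n)\ge c\min\{1,\ n^{-1/2}+\Lambda(u)\}.
\]
There is also one such that
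\[
b(B_j)\le u(B_j)\ \text{ for all }j,\qquad d_K(T_n)\ge c\min\{1,\ n^{-1/2}+\Lambda(u)\}.
\]
\end{enumerate}
\end{theorem}

The restriction on $u$ in (ii) excludes at most the three highest blocks that a kernel of degree $m$ can occupy.

If $u$ puts mass $a^2$ on a single block $B_j$, then $\Lambda(u)=\min(2^{j/4}a,\,a^{2/3})$. Taking $a$ small and $n$ large shows that the factor $k^{1/4}$ in \eqref{quarter} is sharp. In the same example $D_1=S_n-W$ has $\|D_1\|_2\le a$ and $\Gamma(D_1)=(\sum_kkv_k)^{1/2}\le2^{j/2}a$. Together with the constant remainder $D_1=a$, this proves Theorem~\ref{thm:geo} sharp in the following sense. When $\beta$ is negligible, the largest value of $d_K(W+D_1)$ subject to $\|D_1\|_2\le a$ and $\Gamma(D_1)\le\gamma$ has the exact order
\[
\min\{1,\ a^{2/3},\ a+\sqrt{a\gamma}\}\qquad\text{for all }a,\gamma>0 .
\]

\begin{theorem}[Exact dependence on the degree]\label{thm:degree}
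Let $2\le m<n$, $\mu\ge1$ and $\tau\ge0$, and put $\kappa=n/(n-m)$. Let $\cH$ be the class of all data distributions and kernels of degree $m$ with $\bE[|g|^3]\le\mu$ and $\|\bar h\|_2\le\tau$. Then
\begin{align*}
\sup_{\cH}d_K(S_n)&\asymp1\wedge\Big[\frac{\mu}{\sqrt n}+\min\Big\{\kappa^{1/4}\frac{\tau}{\sqrt n},\ \Big(\frac{\tau^2}{n}\Big)^{1/3}\Big\}\Big],\\
\sup_{\cH}d_K(T_n)&\asymp1\wedge\Big[\frac{\mu}{\sqrt n}+\min\Big\{\kappa^{3/4}\frac{\tau}{\sqrt n},\ \Big(\frac{\kappa\tau^2}{n}\Big)^{1/3}\Big\}\Big].
\end{align*}
\end{theorem}

For example, fix $\mu$ and $\tau>0$ and let $n-m\asymp n^\alpha$ with $0\le\alpha\le1$. The worst-case error is then of order $n^{-\max\{(1+\alpha)/4,\,1/3\}}$ for $S_n$ and $n^{-\max\{(3\alpha-1)/4,\,\alpha/3\}}$ for $T_n$. The transitions occur at $\alpha=1/3$ and $\alpha=3/5$, and Studentization slows the convergence for every $\alpha<1$.

We compare this with earlier work. For $T_n$ and $2m<n$, \citet[Theorem 3.1]{LSZ} proved
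\[
d_K(T_n)\le C\,\frac{\bE[|g|^3]+m(\bE[h^2]+\|g\|_3\|h\|_3)}{\sqrt n},
\]
extending the bound of \citet{WJZ00} for $m=2$. In that range $\kappa<2$, and our upper bound reduces to $C(\bE[|g|^3]+\|\bar h\|_2)/\sqrt n$. For $m=2$, \citet{JLWZ26} recently obtained the rate $1/\sqrt n$ with only a $5/3$ moment of $\bar h$, which is weaker than our moment assumption. Their companion bound for an adjusted normal approximation allows any fixed order, with an unspecified constant depending on it. For $S_n$, \citet[Theorem 3.1]{CS07} have a remainder term of order $\|h\|_2\sqrt{m/(n-m+1)}$, and their Remark 3.2 notes that it may not be optimal in $m$. A term of order $\|\bar h\|_2/\sqrt n$ appears in \citet{PCM22}. By Theorem~\ref{thm:degree}, a term of that order is valid for all kernels precisely when $m/n$ stays away from $1$. We know of no earlier worst-case bounds that match in the degree.

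Our last result concerns weighted variance conditions. Let $v_k'\equiv b_k/k=\frac{n-1}{n-k}v_k$. This is the value of $v_k$ at sample size $n-1$; it is at least $v_k$, and at most $2v_k$ when $k\le n/2$.

\begin{theorem}[Series test for the rate $1/\sqrt n$]\label{thm:test}
Let $(w_k)_{k\ge2}$ be positive and non-decreasing. Let $\cH_n(w)$ be the class of all data distributions and kernels, of any degree $m<n$, with $\bE[|g|^3]\le2$ and $\sum_kw_kv_k'\le1/n$. Then
\begin{align*}
\sup_{\cH_n(w)}d_K(S_n)=O(n^{-1/2})\quad&\Longleftrightarrow\quad\sum_{k\ge2}\frac{1}{\sqrt k\,w_k}<\infty,\\
\sup_{\cH_n(w)}d_K(T_n)=O(n^{-1/2})\quad&\Longleftrightarrow\quad\sum_{k\ge2}\frac{\sqrt k}{w_k}<\infty .
\end{align*}
\end{theorem}

The second-difference condition of \citet{vZ84} corresponds to $w_k=k(k-1)$, and \eqref{CS} lowers this to $w_k=k$. By the test, $w_k=\sqrt k(\log k)^{p}$ suffices for $S_n$ if and only if $p>1$, and the same holds for $T_n$ with $k^{3/2}$ in place of $\sqrt k$.

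The weight $w_k=k$ falls between the two thresholds, and it says exactly that $\bE[s_n^2]\le1+1/n$. Under this condition $S_n$ converges at the rate $n^{-1/2}$, while the worst-case error of $T_n$ has the exact order $n^{-1/3}$. Indeed $\Lambda(b)\le n^{-1/3}$, and Theorem~\ref{thm:two}(ii) applies with mass $1/n$ on a block with $2^j\asymp n$.

We now prove these theorems, deferring the construction for Theorem~\ref{thm:two}(ii) to Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
The bound for $S_n$ is contained in Theorem~\ref{thm:spec}. For $T_n$ we may assume $\beta\le1/8$. The idea is to treat $s_n$ as the length of a vector, without expanding its square.

Let $S^{[i]}$ be $\sqrt n/m$ times the U-statistic $U^{[i]}$ computed without $X_i$. Since $nU_n=mq_i+(n-m)U^{[i]}$,
\begin{equation}\label{jack}
s_n^2=\frac{n-1}{n}\sum_{i=1}^n(S_n-S^{[i]})^2 .
\end{equation}
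Let $h_A$ be the canonical kernel of order $|A|$ evaluated at $(X_i)_{i\in A}$. Then
\begin{equation}\label{Hk}
H_k=\frac{\sqrt n}{m}\binom mk\binom nk^{-1}\sum_{|A|=k}h_A,\qquad S^{[i]}=\sum_{k=1}^m\frac{n}{n-k}\,\bE_iH_k .
\end{equation}
Hence $s_n=|R^{(1)}+\dots+R^{(m)}|$, where $R^{(k)}\in\bR^n$ has the coordinates
\[
R^{(k)}_i=\sqrt{\frac{n-1}{n}}\Big(H_k-\frac{n}{n-k}\bE_iH_k\Big)
\]
and is therefore of pure Hoeffding order $k$. From $\bE[H_k\,\bE_iH_k]=\bE[(\bE_iH_k)^2]=\frac{n-k}{n}\bE[H_k^2]$ we get $\|R^{(k)}\|_2^2=b_k$ for $k\ge2$.

For $k=1$ we have $|R^{(1)}|^2-V_n^2=(V_n^2-W^2)/(n-1)$. So on $\cE$, by the triangle inequality,
\[
|S_n-W|+|s_n-V_n|\le\Big|\sum_{k\ge2}H_k\Big|+\Big|\sum_{k\ge2}R^{(k)}\Big|+Y,\qquad Y\equiv\frac{2(4+W_b^2)}{n-1}.
\]
Theorem~\ref{thm:spec} now gives $d_K(T_n)\le C\{\beta+\Lambda(v)+\Lambda(b)+\Lambda(Y)\}$. Here $\Lambda(v)\le\Lambda(b)$, and $\Lambda(Y)\le\|Y\|_2^{2/3}\le Cn^{-2/3}$ by Lemma~\ref{lem:cens}(ii). The last term is absorbed because $\beta\ge\bE[g^2I(|g|\ge1/2)]/(2\sqrt n)\ge3/(8\sqrt n)$.
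\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $\tau_k^2=\binom mk\bE[h_{\{1,\dots,k\}}^2]$, so that $\sum_{k\ge2}\tau_k^2=\|\bar h\|_2^2$. By \eqref{Hk}, for $2\le k\le m$,
\begin{equation}\label{vk}
v_k=\frac{(m-1)\tau_k^2}{m(n-1)}\prod_{l=2}^{k-1}\frac{m-l}{n-l},\qquad\frac{b_k}{k}=\frac{(m-1)\tau_k^2}{m(n-2)}\prod_{l=2}^{k-1}\frac{m-l}{n-1-l}.
\end{equation}

\emph{Upper bounds.} Each factor of the second product is at most $m/(n-1)\le\exp(1/n-1/\kappa)$. Hence
\[
v_k\le b_k/k\le Cn^{-1}e^{-k/\kappa}\tau_k^2 .
\]
This gives $\sum_kv_k\le C\tau^2/n$ and $\sum_kb_k\le C\kappa\tau^2/n$, so the choice $J=0$ in \eqref{Lambda} yields the cube-root terms. Moreover, $\sum_j2^{\alpha j}\exp(-2^{j-2}/\kappa)\le C\kappa^\alpha$ for $\alpha\in\{1/4,3/4\}$. Thus a large $J$ yields $\Lambda(v)\le C\kappa^{1/4}\tau/\sqrt n$ and $\Lambda(b)\le C\kappa^{3/4}\tau/\sqrt n$. Now apply Theorem~\ref{thm:two}(i).

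\emph{Lower bounds.} It suffices to attain the two summands separately. Let $g(X_1)$ take two values with probabilities $p$ and $1-p$, chosen so that $\bE[|g|^3]=\{p^2+(1-p)^2\}/\sqrt{p(1-p)}=\mu$, and let $\bar h=0$. Then $S_n$ and $T_n$ are functions of a binomial variable with variance at most $n/\mu^2$. By Chebyshev's inequality it has an atom of mass at least $c(1\wedge\mu/\sqrt n)$, and $d_K$ is at least half of that mass. This also settles the case $n<8$.

For $n\ge8$, let $2^j$ be the largest power of two not exceeding $2\vee(\kappa/4)$. As $\kappa\le m+1\le n$, we have $\kappa/8\le2^j\le m\wedge(n/4)$. For $k\in B_j$ with $k\ge2$, the first product in \eqref{vk} is at least $1-2(k-2)/\kappa\ge1/2$. Therefore
\[
v_k\ge\frac{\tau_k^2}{4n},\qquad b_k\ge kv_k\ge\frac{\kappa\tau_k^2}{64n}.
\]
Apply Theorem~\ref{thm:two}(ii) with $u$ carried by $B_j$, of mass $\tau^2/(4n)$ for $S_n$ and $\kappa\tau^2/(64n)$ for $T_n$. The resulting kernels lie in $\cH$, and $\Lambda(u)=\min\{2^{j/4}u(B_j)^{1/2},u(B_j)^{1/3}\}$ has the required order.
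\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\alpha=1/4$ for $S_n$ and $\alpha=3/4$ for $T_n$. By monotonicity of $w$, the three series
\[
\sum_k\frac{k^{2\alpha-1}}{w_k},\qquad\sum_j\frac{2^{2\alpha j}}{w_{2^{j-1}+1}},\qquad\sum_j\frac{2^{2\alpha j}}{w_{2^j}}
\]
converge or diverge together. The relevant one of $\Lambda(v)$ and $\Lambda(b)$ is at most $\sum_j2^{\alpha j}v'(B_j)^{1/2}$. By the Cauchy-Schwarz inequality this is at most $n^{-1/2}$ times the square root of the second series. Sufficiency follows from Theorem~\ref{thm:two}(i).

For necessity, fix $J$ and put
\[
A_J=\sum_{j\le J}\frac{2^{2\alpha j}}{w_{2^j}},\qquad z_j=\frac{2^{2\alpha j}}{2nA_Jw_{2^j}^2}\,I(j\le J).
\]
For large $n$, apply Theorem~\ref{thm:two}(ii) with $m=2^J$, taking $u(B_j)=z_j$ for $S_n$ and $u(B_j)=2^jz_j$ for $T_n$. In both cases $v'(B_j)\le2z_j$, so the kernel lies in $\cH_n(w)$. A non-zero cube-root term in \eqref{Lambda} is of order $n^{-1/3}$, so for large $n$ we have $\Lambda(u)=\sum_j2^{\alpha j}z_j^{1/2}=\sqrt{A_J/(2n)}$. Thus $\liminf_n\sqrt n\sup_{\cH_n(w)}d_K\ge c\sqrt{A_J}$ for every $J$, which is unbounded if the series diverge.
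\end{proof}

\appendix

\section{Technical lemmas}

\begin{lemma}[Censored summands]\label{lem:cens}
Assume \eqref{assumptions} and $\beta\le1/8$.
\begin{enumerate}
\item Each of $\sum_iP(|\xi_i|>1)$, $\sum_i|\bE[\xi_{b,i}]|$, $\sum_i\bE[\xi_i^2-\xi_{b,i}^2]$, $\sum_i\bE[|\xi_{b,i}|^3]$ and $\mathrm{var}(V_b^2)$ is at most $\beta$.
\item $\|\sum_{i\in A}\xi_{b,i}\|_4\le C$ for every index set $A$.
\item $P(\cE^c)\le C\beta$.
\item $\bE[V_b^2I(G)]\le2P(G)+\beta$ for every event $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first four bounds in (i) hold term by term, with $\bE[\xi_{b,i}]=\bE[\xi_{b,i}-\xi_i]$ used for the second. The fifth follows from $\mathrm{var}(V_b^2)\le\sum_i\bE[\xi_{b,i}^4]$. In (ii), the mean is at most $\beta$ in absolute value. The centered summands are bounded by $2$ and have total variance at most $1$, so their sum has fourth moment at most $7$. Part (iii) follows from (i), $7/8\le\bE[V_b^2]\le1$ and Chebyshev's inequality. For (iv), use $V_b^2I(G)\le2I(G)+(V_b^2-2)_+$ and $(V_b^2-2)_+\le(V_b^2-\bE[V_b^2])^2$.
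\end{proof}

The next lemma shows that a perturbation concentrated near $\{W=x\}$ must move the distribution function there, however fast it oscillates.

\begin{lemma}[One of two opposite perturbations is visible]\label{lem:signs}
For random variables $W$ and $F$ with $\bE[F^2]<\infty$, any $x\in\bR$ and any $L>0$,
\[
\max_{\pm}\sup_{|y-x|\le L}|P(W\pm F\le y)-P(W\le y)|\ge\frac{\bE[(|F|-|W-x|)_+]}{L}-\frac{\bE[F^2]}{2L^2}.
\]
\end{lemma}

\begin{proof}
Let $f(y)=-(L-|y-x|)_+^2/(2L)$. The function $|y-x|-f(y)$ has a $(1/L)$-Lipschitz derivative, and $|y+t|+|y-t|-2|y|=2(|t|-|y|)_+$. Hence
\[
\bE[f(W+F)+f(W-F)-2f(W)]\ge2\bE[(|F|-|W-x|)_+]-\bE[F^2]/L .
\]
The derivative $f'$ vanishes outside $[x-L,x+L]$, and $\int|f'|=L$. By integration by parts, the left side is at most $2L$ times the maximum in the lemma.
\end{proof}

For $y\in\{-N,-N+2,\dots,N\}$, the Krawtchouk polynomials are defined by
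\begin{equation}\label{gf}
\sum_{k=0}^NK_k^N(y)z^k=(1+z)^{(N+y)/2}(1-z)^{(N-y)/2},\qquad\psi_k^N\equiv\binom Nk^{-1/2}K_k^N .
\end{equation}
For signs $x_1,\dots,x_N$, the number $K_k^N(x_1+\dots+x_N)$ is their $k$th elementary symmetric polynomial. The $\psi_k^N$ are therefore orthonormal under the law of a sum of $N$ independent uniform signs. Asymptotics of the following kind are classical (see \citealp{IS98}); we include a proof to secure the uniformity that we need.

\begin{lemma}[Krawtchouk asymptotics]\label{lem:kraw}\leavevmode
\begin{enumerate}
\item For fixed $k$, $\psi_k^N(y)-\mathrm{He}_k(y/\sqrt N)/\sqrt{k!}\to0$ as $N\to\infty$, uniformly over $|y|\le\sqrt N$. Here $\mathrm{He}_k$ is the Hermite polynomial, and $\mathrm{He}_k(0)\ne0$ for even $k$.
\item As $k\to\infty$, uniformly over $N\ge3k$ and $|y|\le4\sqrt N$,
\[
\psi_k^N(y)=\Big(\frac{2}{\pi k(1-k/N)}\Big)^{1/4}e^{y^2/(4N)}\Big\{\cos\Big(y\arcsin\sqrt{k/N}-\frac{k\pi}{2}\Big)+o(1)\Big\}.
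\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=y/\sqrt N$. For $|z|<1$ the generating function in \eqref{gf} equals $(1-z^2)^{N/2}\exp(y\operatorname{artanh}z)$. With $z/\sqrt N$ in place of $z$ it tends to $e^{wz-z^2/2}$, locally uniformly in $(w,z)$. This proves (i).

For (ii), let $p=k/N\le1/3$, $r=\sqrt{p/(1-p)}$ and $\sigma^2=Np(1-p)$. Note that $\arctan r=\arcsin\sqrt p$. Cauchy's formula on the circle $z=\mathrm ire^{\mathrm i\vartheta}$ and conjugate symmetry give
\[
K_k^N(y)=\frac{(1+r^2)^{N/2}}{\pi r^k}\operatorname{Re}\Big\{e^{\mathrm i(y\arctan r-k\pi/2)}\int_{-\pi/2}^{\pi/2}\Psi(\vartheta)\,d\vartheta\Big\},
\]
where
\[
\Psi(\vartheta)=(1-p+pe^{2\mathrm i\vartheta})^{N/2}e^{-\mathrm ik\vartheta}\exp\big\{\mathrm iy\big(\arctan(re^{\mathrm i\vartheta})-\arctan r\big)\big\}.
\]
We have $|1-p+pe^{2\mathrm i\vartheta}|^2=1-4p(1-p)\sin^2\vartheta$. The derivative of $\arctan(re^{\mathrm i\vartheta})$ has modulus at most $r/(1-r^2)\le2r$, and $2r|y|\le12\sigma$. Hence $|\Psi(t/\sigma)|\le\exp(-4t^2/\pi^2+12|t|)$ for $|t|\le\pi\sigma/2$.

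For fixed $t$, Taylor expansion gives $\Psi(t/\sigma)=\exp\{-t^2-wt+O(1/\sigma)\}$, uniformly in $p$ and $w$. By dominated convergence, $\sigma\int\Psi=\sqrt\pi e^{w^2/4}+o(1)$. Finally, by Stirling's formula,
\[
\frac{(1+r^2)^N}{r^{2k}\binom Nk}=\Big\{\binom Nkp^k(1-p)^{N-k}\Big\}^{-1}=\sqrt{2\pi}\,\sigma\,(1+o(1)).
\]
Substituting the last two estimates gives (ii).
\end{proof}

\section{Randomized concentration inequality for a self-normalized censored sum}\label{app:RCI}

Assume $\beta\le1/8$. If $V=V_n$, let $\bar V$ be $V_b$ censored to $[1/2,2]$; if $V=1$, let $\bar V=1$. Put $Z\equiv W_b/\bar V$, which equals $W/V$ on $\cE$. We use two published bounds, both valid under \eqref{assumptions}: $d_K(W)\le C\beta$ \citep{CS01}, and $d_K(W/V_n)\le C\beta$ \citep{BBG96,Sh05}. With Lemma~\ref{lem:cens}(iii) they give
\begin{equation}\label{BEZ}
d_K(Z)\le C\beta .
\end{equation}
The following lemma adapts the argument of \citet[Section 5]{CS07} to $Z$.

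\begin{lemma}\label{lem:RCI}
Let $\cI$ be as in Theorem~\ref{thm:main}, and let $W_{\cI}=\sum_{i\in\cI}\xi_{b,i}$. Let $\Delta$ and $\Delta^{(i)}$ be non-negative functions of the data, with $\Delta^{(i)}$ not involving $X_i$. Then for every $x\in\bR$,
\[
P(|Z-x|\le\Delta)\le C\Big\{\beta+\bE[(1+|W_{\cI}|)\Delta]+\sum_{i\in\cI}\bE\big[|\xi_{b,i}|\,|\Delta-\Delta^{(i)}|\big]\Big\}.
\]
\end{lemma}

\begin{proof}
Since $P(\Delta>1)\le\bE[\Delta]$ and censoring is a contraction, we may assume $\Delta,\Delta^{(i)}\le1$. Let $f_t(z)$ be $z-x$ censored to $[-t-\beta,t+\beta]$. It is non-decreasing in $z$, and $1$-Lipschitz in each of $z$ and $t$. We bound
\[
Q\equiv\sum_{i\in\cI}\bE\big[\xi_{b,i}\{f_\Delta(Z)-f_\Delta(Z-\xi_{b,i}/\bar V)\}\big]
\]
from both sides.

The $i$th integrand is non-negative. On $\{|Z-x|\le\Delta\}$ it is at least $\eta_i\equiv|\xi_{b,i}|\min(\beta,|\xi_{b,i}|/2)$. From $\min(\beta,y)\ge y-y^2/(4\beta)$ and Lemma~\ref{lem:cens}(i),
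\[
\sum_{i\in\cI}\bE[\eta_i]\ge\frac{1/2-\beta}{2}-\frac1{16}\ge\frac18,\qquad\mathrm{var}\Big(\sum_{i\in\cI}\eta_i\Big)\le\beta^2 .
\]
Hence $Q\ge P(|Z-x|\le\Delta)/8-\beta$.

Next, define $W_b^{(i)}$, $\bar V^{(i)}$ and $Z^{(i)}=W_b^{(i)}/\bar V^{(i)}$ by replacing $\xi_{b,i}$ with $0$. Then $|\bar V^2-(\bar V^{(i)})^2|\le\xi_{b,i}^2$. Since $\bar V,\bar V^{(i)}\ge1/2$,
\[
|Z-\xi_{b,i}/\bar V-Z^{(i)}|=|W_b^{(i)}|\,|1/\bar V-1/\bar V^{(i)}|\le4|W_b^{(i)}|\,\xi_{b,i}^2 .
\]
Replace $f_\Delta(Z-\xi_{b,i}/\bar V)$ in $Q$ by $f_{\Delta^{(i)}}(Z^{(i)})$, which is bounded by $2$ and independent of $X_i$. This gives
\[
Q\le\bE[|W_{\cI}|(\Delta+\beta)]+\sum_{i\in\cI}\Big\{2|\bE[\xi_{b,i}]|+4\bE[|\xi_{b,i}|^3]\,\bE|W_b^{(i)}|+\bE\big[|\xi_{b,i}||\Delta-\Delta^{(i)}|\big]\Big\}.
\]
Lemma~\ref{lem:cens}(i) and (ii) complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

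Discard any $j\ge1$ with $a_j=0$. Put
\[
\theta_j=a_j+\sqrt{a_j\gamma_j},\qquad\rho=\beta+a_0^{2/3}+\sum_{j\ge1}\theta_j .
\]
We must show that $d_K(T)\le C\rho$, and may assume $\rho\le1/8$. Let $x_0=\rho^{-1/3}-1$. Since $1-\Phi(x_0)\le C\rho$ and distribution functions are monotone, it suffices to consider $|x|\le x_0$. Fix such an $x$ and write $r=1+|x|$, so that $r^3\rho\le1$.

\subsection{Censoring the pieces}
Let $\cJ=\{j\ge1:a_j>r\sqrt\beta\,\theta_j\}$. The pieces $j\ge1$ outside $\cJ$ have a sum with $2$-norm at most $r\sqrt\beta\rho$. By Chebyshev's inequality,
\[
P\Big(\sum_{j\ge1,\,j\notin\cJ}Y_j>r\rho\Big)\le\beta,\qquad P(Y_0>\rho)\le a_0^2/\rho^2\le\rho .
\]
For $j\in\cJ$ we censor at the level $\epsilon_j=r^2\theta_j$, and use $Y_j\le\epsilon_j+(Y_j-\epsilon_j)_+$. Thus, outside an event of probability at most $C\rho$, the event $\cE$ occurs and
\begin{equation}\label{split}
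\sum_{j\ge0}Y_j\le3r^2\rho+\sum_{j\in\cJ}(Y_j-\epsilon_j)_+ .
\end{equation}

On $\cE$, \eqref{domination} gives $|(S-xs)-V(Z-x)|\le r\sum_jY_j$, and $V\ge1/2$. If $|Z-x|>2r\sum_jY_j$, then $S-xs$ is non-zero and has the sign of $Z-x$. So does $T-x$, also when $s=0$. In that case the events $\{T\le x\}$ and $\{Z\le x\}$ agree. By \eqref{BEZ} and \eqref{split},
\begin{equation}\label{reduce}
|P(T\le x)-\Phi(x)|\le C\rho+P(|Z-x|\le12r^3\rho)+P(|Z-x|\le\Delta),
\end{equation}
where $\Delta\equiv4r\sum_{j\in\cJ}(Y_j-\epsilon_j)_+$. Using \eqref{BEZ} again, together with $r^3\rho\le1$,
\[
P(|Z-x|\le12r^3\rho)\le C\beta+24r^3\rho\sup_{|y-x|\le12}\phi(y)\le C\rho .
\]

\subsection{Bound for the excess}
We apply Lemma~\ref{lem:RCI} with $\Delta^{(i)}=4r\sum_{j\in\cJ}(\bE_iY_j-\epsilon_j)_+$. Fix $j\in\cJ$. Both $P(Y_j>\epsilon_j)$ and $P(\bE_iY_j>\epsilon_j)$ are at most $p_j\equiv a_j^2/\epsilon_j^2\le r^{-4}$. By H\"older's inequality and Lemma~\ref{lem:cens}(ii),
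\begin{equation}\label{ex1}
\bE[(1+|W_{\cI}|)(Y_j-\epsilon_j)_+]\le Ca_jp_j^{1/4}\le C\theta_j/r .
\end{equation}
Next we use \eqref{excess}, the Cauchy-Schwarz inequality, and the independence of $\xi_i$ and $\bE_iY_j$:
\begin{align}
&\sum_{i\in\cI}\bE\big[|\xi_{b,i}|\,|(Y_j-\epsilon_j)_+-(\bE_iY_j-\epsilon_j)_+|\big]\notag\\
&\qquad\le\gamma_j\Big\{\big(\bE[V_b^2I(Y_j>\epsilon_j)]\big)^{1/2}+\Big(\sum_i\bE[\xi_i^2]\,P(\bE_iY_j>\epsilon_j)\Big)^{1/2}\Big\}\notag\\
&\qquad\le\gamma_j\big\{(2p_j+\beta)^{1/2}+p_j^{1/2}\big\}\le\frac{3\gamma_ja_j}{r\theta_j}\le\frac{3\theta_j}{r}.\label{ex2}
\end{align}
The last line uses Lemma~\ref{lem:cens}(iv), then $p_j\vee\beta\le a_j^2/(r\theta_j)^2$ for $j\in\cJ$, and finally $a_j\gamma_j\le\theta_j^2$.

Multiply \eqref{ex1} and \eqref{ex2} by $4r$ and sum over $j\in\cJ$. Lemma~\ref{lem:RCI} then gives $P(|Z-x|\le\Delta)\le C\rho$, and \eqref{reduce} completes the proof. \qed

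\section{Proofs of Theorems~\ref{thm:geo} and \ref{thm:spec}}\label{app:cor}

We need two observations. First, $\bE_i$ is an orthogonal projection and $|\bE_iR|$ does not involve $X_i$. So for any scalar or vector $R$,
\begin{equation}\label{norm}
\big\||R|-\bE_i|R|\big\|_2\le\big\||R|-|\bE_iR|\big\|_2\le\|R-\bE_iR\|_2 .
\end{equation}
Second, under \eqref{D2form} we have $1+D_2=(V_n^2+1-\bE[V_b^2]+\Pi_2)_+$ on $\cE$. Since $0\le1-\bE[V_b^2]\le\beta$ and $V_n\ge1/2$ there,
\begin{equation}\label{denom}
|(1+D_2)^{1/2}-V_n|\le2\beta+2|\Pi_2|\quad\text{on }\cE .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:geo}}
Let $\cI$ consist of the indices $i$ with $\|Y-\bE_iY\|_2\le4\Gamma(Y)\|\xi_i\|_2$ for both $Y=D_1$ and $Y=\Pi_2$. For each $Y$, the definition of $\Gamma(Y)$ shows that the indices violating this carry total variance $\sum\bE[\xi_i^2]$ at most $1/4$. So $\cI$ is permitted in Theorem~\ref{thm:main}.

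By \eqref{denom}, we may take $V=V_n$, $Y_0=0$, $Y_1=|D_1|$, $Y_2=2|\Pi_2|$ and $Y_3=2\beta$. By \eqref{norm}, $\gamma_1\le4\Gamma(D_1)$ and $\gamma_2\le8\Gamma(\Pi_2)$, while $\gamma_3=0$. This gives the bound for $T_{SN}$. For $W+D_1$, take $s=V=1$ and use $Y_1$ alone. \qed

\subsection{Proof of Theorem~\ref{thm:spec}}
Let $R_{l,j}=\sum_{k\in B_j}R_l^{(k)}$, and let $J_l$ attain the minimum in $\Lambda(R_l)$. Apply Theorem~\ref{thm:main} with $\cI=\{1,\dots,n\}$, the pieces $|R_{l,j}|$ for $j\le J_l$, and $Y_0=\sum_l|\sum_{j>J_l}R_{l,j}|$. By orthogonality,
\[
\sum_{i=1}^n\|R_{l,j}-\bE_iR_{l,j}\|_2^2=\sum_{k\in B_j}k\|R_l^{(k)}\|_2^2\le2^j\|R_{l,j}\|_2^2 .
\]
By \eqref{norm}, the piece $|R_{l,j}|$ therefore contributes at most $2\cdot2^{j/4}\|R_{l,j}\|_2$. Also $\|Y_0\|_2^{2/3}\le\sum_l(\sum_{j>J_l}\|R_{l,j}\|_2^2)^{1/3}$. This proves the first assertion. The bound for $W+D_1$ is the case $s=V=1$. The bound for $T_{SN}$ follows from \eqref{denom}, since the constant $2\beta$ has $\Lambda(2\beta)\le C\beta$. \qed

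\section{Proof of Theorem~\ref{thm:two}(ii)}\label{app:lower}

As in the examples of \citet{CS07} and \citet{BJZ09}, our remainders are functions of $W$. We work with random signs, for which both the Hoeffding decomposition and the jackknife are explicit.

\subsection{The jackknife for random signs}
Given real numbers $\zeta_2,\dots,\zeta_m$, put $\zeta_1=1$ and take the kernel
\[
h(x_1,\dots,x_m)=\frac{m}{\sqrt n}\sum_{k=1}^m\zeta_k\binom nk^{1/2}\binom mk^{-1}K_k^m(x_1+\dots+x_m).
\]
Then $g(x)=x$ and $H_k=\zeta_k\psi_k^n(\sqrt nW)$. Thus $v_k=\zeta_k^2$ for $k\ge2$, and
\[
S_n=W+D,\qquad D\equiv\sum_{k\ge2}\zeta_k\psi_k^n(\sqrt nW).
\]
By \eqref{Hk}, $S^{[i]}=G(\sqrt nW-X_i)$ for $G=\sum_k\frac{n}{n-k}\zeta_k\binom nk^{-1/2}K_k^{n-1}$. The $S^{[i]}$ average to $S_n$, and $X_i=\pm1$ for a proportion $(1\pm W/\sqrt n)/2$ of the indices. So \eqref{jack} gives
\[
s_n^2=\tfrac14(n-1)(1-W^2/n)\{G(\sqrt nW+1)-G(\sqrt nW-1)\}^2,
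\]
which is read as $0$ if $W^2=n$. By \eqref{gf}, $K_k^{n-1}(y+1)-K_k^{n-1}(y-1)=2K_{k-1}^{n-2}(y)$. Since $\binom{n-2}{k-1}/\binom nk=\frac{k(n-k)}{n(n-1)}$, we obtain
\begin{equation}\label{snsigns}
s_n=\omega\,\Big|1+\sum_{k\ge2}\zeta_k\sqrt{\frac{k(n-1)}{n-k}}\,\psi_{k-1}^{n-2}(\sqrt nW)\Big|,\qquad\omega\equiv\sqrt{\frac{n-W^2}{n-1}}.
\end{equation}
Note that $\omega\le\sqrt2$ and $|\omega-1|\le|1-W^2|/(n-1)$. The same binomial ratio shows that $\omega^2$ is the density of the law of a sum of $n-2$ signs with respect to that of $n$ signs.

We treat the two statistics together. Given coefficients $f_2,\dots,f_m$, write $F=\sum_kf_k\varphi_k$, and choose $\varphi_k$, $\zeta_k$ and $T$ as follows.
\begin{itemize}
\item For $S_n$, let $\varphi_k=\psi_k^n(\sqrt nW)$ and $\zeta_k=f_k$. Then $v_k=f_k^2$, $D=F$ and
\[
T\equiv S_n=W+F .
\]
\item For $T_n$, let $\varphi_k=\omega\,\psi_{k-1}^{n-2}(\sqrt nW)$ and $\zeta_k=-f_k\sqrt{(n-k)/(k(n-1))}$. Then $b_k=f_k^2$, $|\zeta_k|\le|f_k|/\sqrt k$ and, by \eqref{snsigns},
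\[
T\equiv T_n=\frac{W+D}{|\omega-F|}.
\]
\end{itemize}
In both cases the $\varphi_k$ are orthonormal and $\|D\|_2\le\|F\|_2$. Put $t_j=u(B_j)^{1/2}$, and call $F$ \emph{admissible} if $\sum_{k\in B_j}f_k^2\le t_j^2$ for all $j$. Only blocks with $t_j>0$ are used below, so every order that occurs is at most $m\wedge(n/4)$.

\subsection{Waves with a crest at $W=1$}
Let $\nu_k=\sqrt n\arcsin\sqrt{k/n}$. For $1\le k\le l\le n/4$,
\begin{equation}\label{nu}
\sqrt k\le\nu_k\le2\sqrt k,\qquad0\le\nu_l-\nu_k\le(l-k)/\sqrt k .
\end{equation}
Apply Lemma~\ref{lem:kraw}(ii) to $\varphi_k$ and $\varphi_{k-1}$ on $\{|W|\le3\}$. As functions of $W$, both have frequency $\nu_k+O(k^{-1/2})$ and amplitude of order $k^{-1/4}$, and their phases differ by $\pi/2$.

Hence there is an absolute $k_0$ with the following property. For $k_0\le k\le n/4$, some linear combination $\chi_k$ of $\varphi_{k-1}$ and $\varphi_k$, with coefficients bounded by $Ck^{1/4}$, satisfies
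\begin{equation}\label{wave}
\big|e^{-W^2/4}\chi_k-\cos(\nu_k(W-1))\big|\le0.01\quad\text{on }\{|W|\le3\}.
\end{equation}
For the same $k$ we also have $|\psi_k^n(\sqrt nW)|\le Ck^{-1/4}$ on this event. If $j\ge2$ and $k$ runs through the even members of $B_j$, the pairs $\{k-1,k\}$ partition $B_j$. The corresponding $\chi_k$ are therefore orthogonal.

\subsection{Reduction to three cases}
Let $\lambda=1\wedge\Lambda(u)$ and $\delta=\varepsilon\lambda$. We use absolute constants chosen in the following order: $j_0\ge3$ and $M$ large, with $2^{j_0-1}\ge k_0$; then $\varepsilon$ small; then $C_0$ large.

Every $T$ above is a function of $W$, so it has an atom of mass at least $c/\sqrt n$, and $d_K(T)\ge c/\sqrt n$. If $\delta\sqrt n<C_0$, the choice $F=0$ therefore proves the theorem. From now on we assume $\delta\sqrt n\ge C_0$, and we look for an admissible $F$ with $d_K(T)\ge c\delta$. We will use $d_K(W)\le C/\sqrt n\le C\delta/C_0$ repeatedly.

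Let $J$ be the largest integer with $2^J\le\delta^{-2}$; then $J\ge j_0$ for small $\varepsilon$. By \eqref{Lambda}, one of the following holds:
\[
\text{(a) }\sum_{j<j_0}2^{j/4}t_j\ge\frac\lambda3,\qquad\text{(b) }\sum_{j_0\le j\le J}2^{j/4}t_j\ge\frac\lambda3,\qquad\text{(c) }\sum_{j>J}t_j^2\ge\Big(\frac\lambda3\Big)^3 .
\]

\subsubsection{Case (a): bounded orders}
For small $\varepsilon$, some $j<j_0$ has $t_j\ge\delta$. Let $k=2^j$ and $F=\pm\delta\varphi_k$, with the sign that makes $\zeta_k\mathrm{He}_k(0)>0$. Then $F$ is admissible and $|\zeta_k|\ge\delta/\sqrt{2k}$. As $n\ge C_0^2$ is large, Lemma~\ref{lem:kraw}(i) gives a constant $c_1\in(0,1)$, depending only on $j_0$, such that $D\ge c_1\delta$ on $\{|W|\le c_1\}$. For both statistics,
\[
\{T\le0\}=\{W+D\le0\}\subset\{W\le-c_1\delta\}\cup\{|D|>c_1\}.
\]
Thus $P(T\le0)\le\Phi(-c_1\delta)+C\delta/C_0+\delta^2/c_1^2\le\Phi(0)-c\delta$.

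\subsubsection{Case (b): aligned crests}
For $j_0\le j\le J$, let $e_j$ be the average of $\chi_k$ over the even $k\in B_j$. Its coefficients are bounded by $C2^{-3j/4}$, so $\|e_j\|_2\le C2^{-j/4}$. Put $a=\delta/30$ and $F=\sum_j\alpha_je_j$, where the $\alpha_j$ are proportional to $2^{j/4}t_j$ and sum to $a$. By (b), $\alpha_j\le\varepsilon2^{j/4}t_j$, so $F$ is admissible for small $\varepsilon$. Also $\|F\|_2\le Ca$.

Every frequency used is at most $2/\delta$ by \eqref{nu}. So \eqref{wave} gives
\begin{equation}\label{crest}
|F|\le10a\ \text{ on }\{|W|\le3\},\qquad F\ge a/2\ \text{ on }\{|W-1|\le\delta/2\}.
\end{equation}
For $T_n$ we have in addition, on $\{|W|\le3\}$,
\begin{equation}\label{small}
|D|\le C\sum_kk^{-3/4}|f_k|\le C2^{-j_0/2}a\le\frac a8,\qquad|\omega-1|\le\frac{8}{n-1}\le\frac a8 .
\end{equation}
The first of these requirements is the one that fixes $j_0$.

Suppose that $|F|\vee|D|\le1/2$ and $T\le1$. We claim that $W\le1-a/4$. The assumptions force $W\le3$, and there is nothing to prove if $W<1-\delta/2$. In the remaining range, $T\le1$ implies $W+F\le1+a/4$; for $T_n$ this follows from \eqref{small} and $\omega\ge F$. The first bound in \eqref{crest} then gives $W\le1+\delta/2$, and the second gives the claim. By Chebyshev's inequality,
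\[
P(T\le1)\le\Phi(1-a/4)+C\delta/C_0+Ca^2\le\Phi(1)-c\delta .
\]

\subsubsection{Case (c): wave packets}
For $j>J$ let $L_j=\lceil2^{j/2}/(100\delta)\rceil$. Since $2^{j/2}>1/\delta$, we have $L_j\le2^{j-2}$. Let $e_j$ now be the average of $\chi_k$ over the $L_j$ largest even $k\in B_j$. Then
\begin{equation}\label{packet1}
\|e_j\|_2^2\le C2^{j/2}/L_j\le C\delta .
\end{equation}
Write $\nu=\nu_{2^j}$ and $\mathcal A=\{|W-1|\le\delta\}$. By \eqref{nu}, the frequencies in $e_j$ lie within $0.03/\delta$ of $\nu$. So by \eqref{wave}, $|e_j|\ge|\cos(\nu(W-1))|-0.04$ on $\mathcal A$.

The possible values of $\nu(W-1)$ have spacing $2\nu/\sqrt n\le\pi/3$. Since $\nu\delta\ge1$, the interval $[-\nu\delta,\nu\delta]$ contains at least $\nu\delta/5$ of the intervals $[l\pi-1,l\pi+1]$ with integer $l$. Each of these contains at least $\sqrt n/(2\nu)$ possible values. Thus $|e_j|\ge1/2$ at no fewer than $\delta\sqrt n/10$ values of $W$ in $[1-\delta,1+\delta]$. Each such value has probability at least $c/\sqrt n$, so
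\begin{equation}\label{packet2}
\bE[|e_j|I(\mathcal A)]\ge c\delta,\qquad\text{while}\qquad P(\mathcal A)\le C\delta .
\end{equation}

Let $F=\sum_{j>J}\pm\alpha_je_j$, where the $\alpha_j$ are proportional to $t_j$ and $\sum_j\alpha_j^2=(M\delta)^2$. By (c) and \eqref{packet1}, $\alpha_j^2\|e_j\|_2^2\le CM^2\varepsilon^3t_j^2$. So for small $\varepsilon$, $F$ is admissible for every choice of signs. By Khintchine's inequality and the Cauchy-Schwarz inequality, the average of $|F|$ over the signs is at least
\[
c\Big(\sum_j\alpha_j^2e_j^2\Big)^{1/2}\ge\frac{c}{M\delta}\sum_j\alpha_j^2|e_j| .
\]
By \eqref{packet2}, some choice of signs has $\bE[|F|I(\mathcal A)]\ge cM\delta^2$, whereas $\bE[|W-1|I(\mathcal A)]\le C\delta^2$. Fixing $M$ large, we obtain an absolute $C_1$ with
\[
\bE[(|F|-|W-1|)_+]\ge\delta^2,\qquad\bE[F^2]\le C_1\delta^3 .
\]

Apply Lemma~\ref{lem:signs} with $x=1$ and $L=C_1\delta$; its right side is at least $\delta/(2C_1)$. After replacing $F$ by $-F$ if necessary, and for large $C_0$, there is a $y$ with $|y-1|\le C_1\delta$ and
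\begin{equation}\label{gap}
|P(W+F\le y)-\Phi(y)|\ge\frac{\delta}{4C_1}.
\end{equation}
This finishes the proof for $S_n$.

For $T_n$, let $y'=y\pm\delta^{4/3}$. We have $\|\omega-1\|_2\le C/n\le C\delta^2$, so the event $\{|F|\le1/2\le\omega\}$ fails with probability at most $C\delta^3$. On this event,
\[
T_n\le y'\quad\Longleftrightarrow\quad W+F\le y'+Q,\qquad Q\equiv y'(\omega-1)-D-(y'-1)F .
\]
All orders used exceed $2^J>\delta^{-2}/2$, so $\|D\|_2\le2\delta\|F\|_2$. Hence $\|Q\|_2\le C\delta^2$ and $P(|Q|>\delta^{4/3})\le C\delta^{4/3}$. It follows that
\[
P(T_n\le y-\delta^{4/3})-C\delta^{4/3}\le P(W+F\le y)\le P(T_n\le y+\delta^{4/3})+C\delta^{4/3}.
\]
With \eqref{gap}, this gives $d_K(T_n)\ge\delta/(4C_1)-C\delta^{4/3}\ge c\delta$ for small $\varepsilon$. \qed

\end{document}
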